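# The Best Constant in the Reverse Hypercontractivity Bound for the Relay Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian relay converses of Liu and Ozgur rest on a dimension-free inequality $H(I|Y^n)\le K\,H(I|X^n)$ for the relay message $I$. We give a single-letter characterization of the best $K$ for every memoryless channel whose two outputs are conditionally independent. For finite alphabets, the inequality is equivalent to reverse hypercontractivity of an input-independent, possibly nonlinear, map. A pulse-position example shows that the Gaussian constant of Liu and Ozgur is exactly optimal. We also show that their change-of-measure argument for the symmetric Gaussian channel cannot resolve Cover's problem, whichever auxiliary channel it uses. Finally, the best constant minus one is the optimal number of secret key bits per public bit sent by the receiver in the corresponding channel model, with any number of rounds.

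## I. Introduction

In Cover's primitive relay channel [1], a source sends $X^n$, and a destination and a relay observe conditionally independent noisy versions $Y^n$ and $Z^n$. The relay then forwards a rate-limited message $I$, which increases the destination's information about $X^n$ by $H(I|Y^n)-H(I|X^n)$. An upper bound on the first entropy in terms of the second therefore gives a converse.

Zhang [3], Wu, Ozgur and Xie [4], and Wu and Ozgur [5] used concentration of measure in this way to go below the cutset bound [2]. Liu and Ozgur [6], following [7], replaced concentration by reverse hypercontractivity. Their central Gaussian estimate [6, eq. (59)] is that, for noise variances $N_Y<N_Z$,

$$H(I|Y^n)\le \frac{N_Z}{N_Z-N_Y}\,H(I|X^n) \tag{1}$$

for every $n$, input distribution and relay map. They reach the symmetric channel by perturbing one of the variances. They single out (1) as the weak step at high relay rates, and ask whether semigroups can match the rearrangement bound of Wu, Barnes and Ozgur [8].

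Stronger converses have since been found by El Gamal, Gohari and Nair [9] and by Liu [10]. The Gaussian bound [9, Prop. 2] has slope $N_Y/N_Z$ at zero relay rate, the same slope that (1) gives. In the other direction, i.i.d. Gaussian inputs give a ratio $H(I|Y^n)/H(I|X^n)$ below $1+N_Y/N_Z$ [11, eqs. (48)–(49)]. This is less than 2, while the constant in (1) can be arbitrarily large. We know of no earlier example that closes the gap.

In this paper we prove the following.

- The best constant has a single-letter characterization for every pair of channels. For finite alphabets, every valid inequality of this form has a proof by reverse hypercontractivity (Theorem 4).
- The constant in (1) cannot be improved (Theorem 5).
- For the symmetric Gaussian channel with unconstrained input, no other auxiliary channel in the change-of-measure proof of [6, Lemma 6] gains more than a doubly logarithmic term at high entropy (Theorem 7).
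- The constant has a closed form for a binary erasure destination and a binary symmetric relay (Theorem 8).
- It determines the secret key per bit of public feedback in the channel model of [12], [13] with conditionally independent outputs (Theorem 9). Liu, Cuff and Verdú [11] solved the corresponding one-way problem for i.i.d. sources.

The main new step is the lower bound. It combines the pulse-position signalling of Verdú [14] with a relay that, as in Maurer's advantage distillation [12], discards all but unusually reliable observations. The upper bound uses the Csiszár–Körner–Marton telescoping argument, which [9] applies to the relay channel. The duality between functional and entropic inequalities that we use is standard [15], [16].

Section II defines the constant and Section III collects the tools. Section IV states the results, Section V proves them, and Section VI describes what remains open.

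## II. Problem Formulation

Let $V=P_{Y|X}$ and $W=P_{Z|X}$ be channels between standard Borel alphabets. Given $X^n=x^n$, the outputs $Y^n$ and $Z^n$ are independent, with laws $V_{x^n}=\otimes_jV_{x_j}$ and $W_{x^n}=\otimes_jW_{x_j}$. A *relay message* $I$ is a finite-valued, possibly randomized, function of $Z^n$.

Let $K^*=K^*(V,W)$ be the least $K\ge1$ such that

$$H(I|Y^n)\le K\,H(I|X^n) \tag{2}$$

for all $n$, all laws of $X^n$ and all relay messages. Set $K^*=\infty$ if there is no such $K$. Write $C(C_0)$ for the capacity when $I$ takes at most $e^{nC_0}$ values.

**Proposition 1.** $C(C_0)\le C(0)+(1-1/K^*)\,C_0$.

*Proof.* Fano's inequality gives $nR\le I(X^n;Y^n)+H(I|Y^n)-H(I|X^n)+o(n)$. Apply (2) and $H(I|Y^n)\le nC_0$. ∎

## III. Preliminaries

### A. Notation

Logarithms are natural. We write $\mu(f)=\int f\,d\mu$, $\|f\|_{L^p(\mu)}=\mu(f^p)^{1/p}$ and $\|f\|_{L^0(\mu)}=e^{\mu(\ln f)}$. The output law of $W$ under input $P$ is $PW$, and $D(\tilde W\|W|P)=\int D(\tilde W_x\|W_x)\,dP(x)$.

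Let $\mathcal H_b$ be the set of measurable $f>0$ with $\ln f$ bounded. The Donsker–Varadhan formula is

$$D(\mu\|\nu)=\sup_{f\in\mathcal H_b}\{\mu(\ln f)-\ln\nu(f)\}. \tag{3}$$

The supremum is unchanged if we allow all $f\geq 0$ with $\ln f\in L^1(\mu)$.

### B. Two functional inequalities

The first is Borell's reverse hypercontractivity, in the form used in [6].

**Lemma 2 ([17]).** Let $0<s<1$, $f\in\mathcal H_b(\mathbb R)$, and $g(y)=\mathbb E f(y+\sqrt{1-s}\,G)$ with $G\sim\mathcal N(0,1)$. For every $x$,
$$\|g\|_{L^0(\mathcal N(x,s))}\ge\|f\|_{L^{1-s}(\mathcal N(x,1))}.$$

The second is the two-point logarithmic Sobolev inequality. Put $\mathrm{Ent}_Q(\psi)=Q(\psi\ln\psi)-Q(\psi)\ln Q(\psi)$.

**Lemma 3 ([18, Appendix]).** Suppose $\psi$ takes the values $\alpha,\beta>0$ with $Q$-probabilities $w\in(0,1)$ and $\bar w=1-w$. Then
$$\mathrm{Ent}_Q(\psi)\le w\bar w\,\frac{\ln w-\ln\bar w}{w-\bar w}\,(\sqrt\alpha-\sqrt\beta)^2\le\sqrt{w\bar w}\,(\sqrt\alpha-\sqrt\beta)^2 .$$

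The fraction is read as 2 at $w=1/2$. The second inequality holds because the logarithmic mean dominates the geometric mean.

## IV. Main Results

### A. General channels

**Theorem 4.** For $1\le K<\infty$, the following are equivalent.

(a) $K^*(V,W)\le K$.

(b) For all distributions $P,Q$ on $\mathcal X$ and all channels $\tilde W$ from $\mathcal X$ to $\mathcal Z$,
$$D(P\tilde W\|QW)\le D(PV\|QV)+K\,D(\tilde W\|W|P). \tag{4}$$

Both are implied by the next condition, and for finite alphabets they are equivalent to it.

(c) For every $f\in\mathcal H_b(\mathcal Z)$ there is a measurable $g\ge0$ on $\mathcal Y$ such that, for all $x$,
$$V_x(g)\le W_x(f)\qquad\text{and}\qquad\|g\|_{L^0(V_x)}\ge\|f\|_{L^{1/K}(W_x)}. \tag{5}$$

*Remark 1.* With $\tilde W=W$, (4) says that $V$ is less noisy than $W$ [19]. Condition (c) is the property of the convolution operator that [6] uses to prove (1).

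### B. Gaussian channels with a noisier relay

**Theorem 5.** Let $V_x=\mathcal N(x,N_Y)$ and $W_x=\mathcal N(x,N_Z)$, where $x$ ranges over a Borel subset of $\mathbb R$ with at least two points. Then
$$K^*=\frac{N_Z}{N_Z-N_Y}\quad\text{if }N_Y<N_Z,$$
and $K^*=\infty$ otherwise. If $0$ and some $\mu\ne0$ are allowed inputs, then $K^*$ is approached by inputs uniform on orthogonal equal-energy vectors in $\{0,\mu\}^n$.

Since $\mu$ may be arbitrarily small, no positive peak or average power constraint improves (1).

**Corollary 6.** Fix $N_Y<N_Z$. Consider primitive relay channels whose input alphabet is a finite constellation in some $\mathbb R^d$, with independent white Gaussian noises of these variances. All of them satisfy
$$C(C_0)\le C(0)+\frac{N_Y}{N_Z}\,C_0 .$$
For each $0<\eta<N_Y/N_Z$, some orthogonal constellation satisfies $C(C_0)\ge C(0)+\eta C_0$ for all small $C_0$.

*Proof.* The upper bound follows from Proposition 1 and (1).

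For the lower bound, take an orthogonal example from Theorem 5 that violates (2) with $K=1/(1-\eta)$, and regard its block as one channel use. Its relay map is deterministic (Lemma 11 below). The uniform input achieves $C(0)$, by symmetry and concavity. Let $\hat Z$ equal $I$ with probability $\beta$ and an erasure otherwise. Compress-and-forward [2] uses link rate $I(\hat Z;Z|Y)=\beta H(I|Y)$ and achieves
$$I(X;Y,\hat Z)=C(0)+\beta\,[H(I|Y)-H(I|X)]\ge C(0)+\eta\beta H(I|Y).\qquad∎$$

### C. The symmetric Gaussian channel

Now let $V_x=W_x=\mathcal N(x,1)$ and $\mathbb E\|X^n\|^2\le n\Gamma$, where $0<\Gamma\le\infty$. Put $h_1=\frac1nH(I|X^n)$ and $h_2=\frac1nH(I|Y^n)$.

The proof of [6, Lemma 6] replaces the relay's channel by a noisier one and pays a divergence for the change. In its most general form, it takes any dimension $d$ and any channel $\hat W$ from $\mathbb R^d$ to $\mathbb R^d$ with $K^*(V^{\otimes d},\hat W)\le K$. It then concludes, for $n$ divisible by $d$, that

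$$h_2\le K(h_1+\Delta),\qquad \Delta:=\frac1d\sup_{\mathbb E\|X^d\|^2\le d\Gamma}\mathbb E\,D(V_{X^d}\|\hat W_{X^d}). \tag{6}$$

Let $B_\Gamma(h)$ be the infimum of $K(h+\Delta)$ over all such choices.

**Theorem 7.** For $h\ge e$,
$$B_\infty(h)\ge h+\tfrac12\ln h-\ln\ln h-1 .$$
For $\Gamma<\infty$, we have $B_\Gamma(h)-h\to\frac12\ln(1+\Gamma)$ as $h\to\infty$.

Liu and Ozgur take $\hat W_x=\mathcal N(x,e^{2t})$ and obtain $h_2-h_1\le\frac12\ln(1+2h_2)$. This gives $B_\infty(h)\le h+\frac12\ln h+O(1)$, so their choice is optimal up to $\ln\ln h+O(1)$.

The cutset argument already gives
$$h_2-h_1\le\frac1nI(X^n;Z^n|Y^n)\le\frac12\ln\frac{1+2\Gamma}{1+\Gamma}<\frac12\ln(1+\Gamma).$$
Resolving Cover's problem through a bound on $h_2-h_1$, as in [8], requires beating this at every $h_1$. By Theorem 7, bounds of the form (6) cannot do so.

### D. Binary channels

**Theorem 8.** Let $\mathcal X=\{\pm1\}$ and $\theta,\rho\in(0,1)$. Let $V$ erase its input with probability $1-\theta$, and let $W$ flip it with probability $(1-\rho)/2$. Then
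$$K^*=\frac{\theta(1-\rho^2)}{\theta-\rho^2}\quad\text{if }\theta>\rho^2,$$
and $K^*=\infty$ otherwise.

*Remark 2.* Nonlinear maps are needed in Theorem 4(c). If a linear map $g=Tf$ satisfies (5), then taking $f=1$ gives $T1=1$, and comparing $f$ with $1-f$ gives $VT=W$. Contraction of total variation then forces $\rho\le\theta$. For $\rho^2<\theta<\rho$, the constant is therefore finite although no linear map satisfies (5).

### E. Secret key agreement

Let Alice control $X^n$, Bob observe $Z^n$, and Eve observe $Y^n$. Alice and Bob have independent private randomness. Before, between and after the channel uses, they exchange finitely many finite-valued public messages on a fixed schedule, with transcript $F$. Alice's inputs may depend on earlier messages. Bob's messages together take at most $e^{nr}$ values, and Alice's rate is unrestricted.

A rate $R$ is achievable if Bob can output a key $S$, from a set of size $e^{nR+o(n)}$, that Alice recovers with vanishing error probability and that satisfies $H(S|Y^n,F)\ge nR-o(n)$. Let $C_{\rm key}(r)$ be the supremum of achievable rates.

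**Theorem 9.** For all $V,W$ as in Section II,
$$\sup_{r>0}\frac{C_{\rm key}(r)}r=\lim_{r\downarrow0}\frac{C_{\rm key}(r)}r=K^*-1 .$$
If Bob's messages are hidden from Eve, the value is $K^*$. In both cases a single message from Bob suffices.

For Gaussian channels with $N_Y<N_Z$ and any positive power constraint, the key per public bit is thus $N_Y/(N_Z-N_Y)$. With i.i.d. Gaussian inputs and one-way discussion it is less than $N_Y/N_Z$ [11].

## V. Proofs

We first note that (4) holds for all $\tilde W$ if and only if

$$\int\ln\|f\|_{L^{1/K}(W_x)}\,dP(x)\le\ln QW(f)+D(PV\|QV) \tag{7}$$

holds for all $f\in\mathcal H_b(\mathcal Z)$. Indeed, by (3) applied to $f^{1/K}$, the left side of (7) is the maximum over $\tilde W$ of $P\tilde W(\ln f)-KD(\tilde W\|W|P)$, attained at $\tilde W_x\propto f^{1/K}W_x$. Taking the supremum over $f$ and using (3) again gives the equivalence.

### A. Proof of Theorem 4: (b) implies (a)

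**Lemma 10.** Assume (b). Let $(X^n,I)$ have any joint law with $I$ finite-valued, and let $Y^n\sim V_{X^n}$ given $(X^n,I)$. For any measurable $f_i:\mathcal Z^n\to[0,1]$,

$$H(I|Y^n)\le K\,\mathbb E\ln\frac1{W_{X^n}(f_I)}+\ln\mathbb E\,W_{X^n}\Big(\sum_if_i\Big), \tag{8}$$

provided the first expectation is finite.

*Proof.* We first show that (4) tensorizes. Take $P,Q$ on $\mathcal X^n$ and $\tilde W$ from $\mathcal X^n$ to $\mathcal Z^n$. Define two laws of $(X^n,Y^n,Z^n)$ by
$$R=P(dx^n)V_{x^n}(dy^n)\tilde W_{x^n}(dz^n),\qquad R'=Q(dx^n)V_{x^n}(dy^n)W_{x^n}(dz^n).$$
Let $d_j$ be the divergence between the $R$- and $R'$-laws of $(Z^j,Y_{j+1}^n)$, and let $U_j=(Z^{j-1},Y_{j+1}^n)$.

Given $(X_j,U_j)$, the law of $Y_j$ is $V_{X_j}$ under both $R$ and $R'$, and the law of $Z_j$ is $W_{X_j}$ under $R'$. The chain rule and (4), applied conditionally on $U_j$, give
$$d_j\le d_{j-1}+K\,\mathbb E_RD(R_{Z_j|X_jU_j}\|W_{X_j})\le d_{j-1}+K\,\mathbb E_RD(R_{Z_j|X^nZ^{j-1}}\|W_{X_j}).$$
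The second step uses convexity and $R_{Z_j|X^nU_j}=R_{Z_j|X^nZ^{j-1}}$. Iterating over $j$ proves (4), and hence (7), for the $n$-fold channels.

Now apply (7) with $Q=P_{X^n}$, $P=P_{X^n|I=i}$ and $f=f_i+\epsilon$. Use $f^{1/K}\ge f_i$ and let $\epsilon\downarrow0$ to get
$$K\,\mathbb E[\ln W_{X^n}(f_i)\mid I=i]\le\ln\mathbb E\,W_{X^n}(f_i)+D(P_{Y^n|I=i}\|P_{Y^n}).$$
Average over $i$. The last term averages to $I(I;Y^n)$. By Jensen's inequality, the term before it averages to at most $\ln\mathbb E\,W_{X^n}(\sum_if_i)-H(I)$. This proves (8). ∎

For a relay message, take $f_i(z^n)=\mathbb P[I=i|Z^n=z^n]$. Then $\sum_if_i=1$ and (8) becomes (2).

### B. Proof of Theorem 4: (a) implies (b)

The following lemma applies to every $f\in\mathcal H_b$, so it proves the implication.

**Lemma 11.** Let $f>0$ be measurable with $\Lambda(x):=\ln W_x(f^{1/K})$ finite, and put $\tilde W_x=e^{-\Lambda(x)}f^{1/K}W_x$. Suppose that $\Lambda\in L^2(P)$, that $\ln f\in L^2(P\tilde W)$, and that (7) fails. Then (2) fails for some $n$, some input and some deterministic relay map.

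*Proof.* Put $m=P\tilde W(\ln f)$ and
$$a=\frac mK-P(\Lambda)=D(\tilde W\|W|P),\qquad b=m-\ln QW(f),\qquad c=D(PV\|QV).$$
The failure of (7) means that these are finite and $b-c>Ka$. In particular $b>a\ge0$.

We hide a pulse in one of many slots of length $k$ and let the relay detect it with probability $q\approx e^{-ka}$. We will show that, as $k\to\infty$,

$$H(I|X^n)\le q\,[ka+o(k)],\qquad H(I|Y^n)\ge q\,[k(b-c)-o(k)]. \tag{9}$$

For large $k$ this violates (2).

*Step 1: the test.* Let $\delta=k^{-1/3}$ and
$$A=\Big\{z^k:\ \sum_j\ln f(z_j)\ge k(m-\delta)\Big\}.$$
Markov's inequality gives $(QW)^{\otimes k}(A)\le e^{-kb+k\delta}$.

Draw $X^k\sim P^{\otimes k}$ and $Z^k\sim\tilde W_{X^k}$. By Chebyshev's inequality, with probability tending to one,
$$\Big|\sum_j\Lambda(X_j)-kP(\Lambda)\Big|\le k\delta\qquad\text{and}\qquad\Big|\sum_j\ln f(Z_j)-km\Big|\le k\delta .$$
Let $\mathcal G$ be the set of $x^k$ given which this event has probability at least $1/2$. Then $p_k:=P^{\otimes k}(\mathcal G)\to1$. Since
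$$\frac{dW_{x^k}}{d\tilde W_{x^k}}(z^k)=\exp\Big(\sum_j\Lambda(x_j)-\frac1K\sum_j\ln f(z_j)\Big),$$
we obtain

$$\tfrac12e^{-ka-2k\delta}\le W_{x^k}(A)\le e^{-ka+2k\delta}\qquad(x^k\in\mathcal G). \tag{10}$$

*Step 2: the input and the relay.* Let $P'=P^{\otimes k}(\cdot\,|\,\mathcal G)$, and define the pulse distribution
$$\pi(dx^k)=q\,\frac{P'(dx^k)}{W_{x^k}(A)},$$
where $q$ is the normalizing constant. A pulse drawn from $\pi$ passes the test with probability $q$, and given that it passes, its law is $P'$. By (10), $q=e^{-ka+o(k)}$.

Set $M=\lfloor qe^{kb-k\delta}/k\rfloor$ and $n=Mk$, so that $\ln M=k(b-a)+o(k)$. Choose $J$ uniformly from $\{1,\dots,M\}$. Given $J$, fill the $M$ slots independently, slot $J$ from $\pi$ and the others from $Q^{\otimes k}$. The relay sends the index $I$ of the first slot whose output lies in $A$, and sends $0$ if there is none.

Let $B$ be the indicator that slot $J$ passes, and put $I'=BJ$. The union bound over the other slots gives $\mathbb P[I\ne I']\le q/k$. By Fano's inequality,

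$$\max\{H(I|I'),\,H(I'|I)\}\le\frac qk\ln\frac{ekM}q=O(q). \tag{11}$$

*Step 3: the entropy given the input.* Since $J-X^n-I$ is a Markov chain,
$$H(I|X^n)\le H(I|J)\le H(B)+O(q)\le q\ln\frac eq+O(q).$$
This is the first half of (9).

*Step 4: the entropy given the destination's output.* We have
$$H(I'|Y^n)=H(B|Y^n)+q\,H(J|Y^n,B=1).$$
Given $(J,X^n)$, the variables $B$ and $Y^n$ are independent. Hence (10) gives $\mathbb P[B=1|Y^n]\le e^{-ka+2k\delta}$, and
$$H(B|Y^n)\ge\mathbb E\Big[B\ln\frac1{\mathbb P[B=1|Y^n]}\Big]\ge q\,(ka-2k\delta).$$

Given $B=1$, the index $J$ is still uniform. Given also $J$, the destination's slots are independent, with law $P'V^{\otimes k}$ in slot $J$ and $(QV)^{\otimes k}$ elsewhere. Using $(QV)^{\otimes n}$ as a reference measure,
$$I(J;Y^n|B=1)\le D\big(P'V^{\otimes k}\,\|\,(QV)^{\otimes k}\big).$$
Let $\imath=\ln\frac{dPV}{dQV}$, which is $PV$-integrable with mean $c$. Since $P'V^{\otimes k}\le(PV)^{\otimes k}/p_k$, the last divergence is at most
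$$\ln\frac1{p_k}+kc+\frac1{p_k}\,\mathbb E_{(PV)^{\otimes k}}\Big|\sum_j\imath(Y_j)-kc\Big|=kc+o(k),$$
by the law of large numbers in $L^1$. Therefore
$$H(I'|Y^n)\ge q\,[ka+\ln M-kc-o(k)]=q\,[k(b-c)-o(k)].$$
Together with (11), this gives the second half of (9). ∎

### C. Proof of Theorem 4: condition (c)

If (c) holds, then by (5) and (3) the left side of (7) is at most
$$PV(\ln g)\le\ln QV(g)+D(PV\|QV)\le\ln QW(f)+D(PV\|QV).$$
This proves (b).

Conversely, let the alphabets be finite and assume (7). Discard any output $y$ that no input can produce. Fix $f>0$ and put $\ell(x)=\ln\|f\|_{L^{1/K}(W_x)}$. Consider the convex set
$$\mathcal C=\{(u,v):\ \text{for some }g>0,\ u_x\ge V_x(g)\text{ and }v_x\ge-V_x(\ln g)\text{ for all }x\}.$$
Suppose the point $(W_x(f),-\ell(x))_x$ is outside its closure. Since $\mathcal C$ is closed upward, separation gives weights $\alpha_x,\beta_x\ge0$ with
$$\sum_x[\alpha_xW_x(f)-\beta_x\ell(x)]<\inf_{g>0}\sum_x[\alpha_xV_x(g)-\beta_xV_x(\ln g)].$$
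If $\beta=0$ the infimum is $0$, and if $\alpha=0\ne\beta$ it is $-\infty$. Both cases are impossible, so we may rescale to $\beta=P$ and $\alpha=\kappa Q$, with $P,Q$ distributions and $\kappa>0$. Minimizing over each $g(y)$ separately gives
$$\kappa\,QW(f)-P(\ell)<1+\ln\kappa-D(PV\|QV).$$
Since $\kappa\,QW(f)\ge1+\ln\kappa+\ln QW(f)$, this contradicts (7).

Hence some sequence of functions $g$ satisfies (5) with vanishing error. The first constraint keeps the sequence bounded. Both constraints are continuous in $g\ge0$, so any limit point satisfies (5). ∎

### D. Proof of Theorem 5

Scale so that $N_Z=1$ and $N_Y=s$. If $s<1$, the function $g$ of Lemma 2 satisfies (5) with $K=1/(1-s)$. This is the upper bound of [6].

For the lower bound, translate so that $0$ and some $\mu\ne0$ are inputs. Fix $K>1$ and take
$$P=\delta_\mu,\qquad Q=\delta_0,\qquad f(z)=e^{\lambda z},\qquad\lambda=\frac{\mu K}{K-1}.$$
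The left side of (7) minus the right side is
$$\lambda\mu+\frac{\lambda^2}{2K}-\frac{\lambda^2}2-\frac{\mu^2}{2s}=\frac{\mu^2}2\Big(\frac K{K-1}-\frac1s\Big).$$
This is positive whenever $K(1-s)<1$, and then Lemma 11 shows that (2) fails. The input it constructs equals $\mu$ on one uniformly chosen slot and $0$ elsewhere, so it is uniform on orthogonal vectors of equal energy. ∎

### E. Proof of Theorem 7

To verify (6), apply Lemma 10 to the pair $(V^{\otimes d},\hat W)$, with $f_i$ the functions that define the relay map. Data processing gives
$$\mathbb E\ln\frac1{\hat W_{X^n}(f_I)}\le H(I|X^n)+\mathbb E\,D(V_{X^n}\|\hat W_{X^n})\le n(h_1+\Delta).$$

For the lower bounds, Theorem 4 gives (4) for this pair. Take $P=\delta_{x'}$, $Q=\delta_{x''}$ and $\tilde W\equiv V_x$, where $x,x',x''\in\mathbb R^d$. Then
$$D(V_x\|\hat W_{x''})\le\tfrac12\|x'-x''\|^2+K\,D(V_x\|\hat W_{x'}).$$
Iterating this along $m$ equal steps from $x$ to $0$ gives
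$$D(V_x\|\hat W_0)\le K^m\Big(D(V_x\|\hat W_x)+\frac{\|x\|^2}{2m}\Big).$$
Average over $x\sim\mathcal N(0,\sigma^2\mathbf I_d)$ with $\sigma^2\le\Gamma$. The left side averages to at least the mutual information $\frac d2\ln(1+\sigma^2)$. Hence, for every integer $m\ge1$,

$$\Delta\ge\frac{K^{-m}}2\ln(1+\sigma^2)-\frac{\sigma^2}{2m}. \tag{12}$$

We combine this with $K(h+\Delta)-h\ge(K-1)h+\Delta$.

Let $\Gamma=\infty$ and $h\ge e$. If $(K-1)h\ge\frac12\ln h$, we are done. Otherwise take $\sigma^2=m=\lfloor h/\ln^2h\rfloor\ge1$. Then $K^{-m}\ge1-m(K-1)\ge1-\frac1{2\ln h}$, and (12) gives
$$\Delta\ge\frac12\Big(1-\frac1{2\ln h}\Big)(\ln h-2\ln\ln h)-\frac12\ge\frac12\ln h-\ln\ln h-1 .$$

Let $\Gamma<\infty$. The constant channel $\hat W_x=\mathcal N(0,1+\Gamma)$ has $K=1$ and $\Delta=\frac12\ln(1+\Gamma)$. Any choice that does at least as well has $K-1\le\ln(1+\Gamma)/(2h)$. For such a choice, (12) with $\sigma^2=\Gamma$ and $m=\lceil\sqrt h\rceil$ gives $\Delta\ge\frac12\ln(1+\Gamma)-O_\Gamma(h^{-1/2})$. ∎

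### F. Proof of Theorem 8

Here $D(PV\|QV)=\theta D(P\|Q)$. Put $u=f^{1/K}$ and $(Wu)(x)=W_x(u)$. Maximizing over $P$ shows that (7) is equivalent to

$$\|Wu\|_{L^{K/\theta}(Q)}\le\|u\|_{L^K(QW)}\qquad\text{for all }Q\text{ and all }u>0. \tag{13}$$

Take $Q$ uniform and $u(z)=1+\epsilon z$. Expanding to second order gives the necessary condition $\rho^2(K/\theta-1)\le K-1$, which is the claimed lower bound.

It remains to prove (13) when this condition holds with equality. For uniform $Q$ this is Bonami's inequality [20]. To cover every $Q$, we use Gross's differentiation argument [21] with a moving measure.

Let $T_t$ be the binary symmetric channel with correlation $e^{-t}$. Its generator is $Lv(x)=\frac12[v(-x)-v(x)]$. For $0\le t\le\tau:=\ln(1/\rho)$, put
$$p_t=1+(K/\theta-1)e^{-2t},\quad Q_t=QT_t,\quad v_t=T_{\tau-t}u,\quad\Phi(t)=\ln\|v_t\|_{L^{p_t}(Q_t)}.$$
Then (13) says $\Phi(0)\le\Phi(\tau)$. Fix $t>0$, drop the subscripts on $p$ and $v$, and write $\psi=v^p$ and $\lambda=1/p\in(0,1)$. Differentiation gives
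$$p\,Q_t(\psi)\,\Phi'(t)=Q_t\big(L\psi-pv^{p-1}Lv\big)-2(1-\lambda)\,\mathrm{Ent}_{Q_t}(\psi).$$
With $\alpha=\psi(1)$ and $\beta=\psi(-1)$, define
$$E(\lambda)=\frac{\lambda\beta+(1-\lambda)\alpha-\alpha^{1-\lambda}\beta^\lambda}{\lambda(1-\lambda)}=\alpha\int_1^{\beta/\alpha}\Big(\frac\beta\alpha-y\Big)y^{\lambda-2}\,dy .$$
The function $L\psi-pv^{p-1}Lv$ equals $\frac{1-\lambda}2E(\lambda)$ at $1$ and $\frac{1-\lambda}2E(1-\lambda)$ at $-1$. Cauchy–Schwarz in the integral gives
$$\sqrt{E(\lambda)E(1-\lambda)}\ge E(\tfrac12)=2(\sqrt\alpha-\sqrt\beta)^2 .$$
With $w=Q_t(\{1\})$, the arithmetic–geometric mean inequality and Lemma 3 now give
$$wE(\lambda)+\bar wE(1-\lambda)\ge4\sqrt{w\bar w}\,(\sqrt\alpha-\sqrt\beta)^2\ge4\,\mathrm{Ent}_{Q_t}(\psi).$$
Hence $\Phi'(t)\ge0$. ∎

### G. Proof of Theorem 9

*Converse.* Assume $K=K^*<\infty$. Let $\Omega$ be Alice's private randomness, so that $X^n$ is a function of $(\Omega,F)$.

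For a transcript $\varphi$, suppose Bob is fed $z^n$ and Alice's messages in $\varphi$. Let $f_{\varphi,s}(z^n)$ be the probability that he produces his messages in $\varphi$ and the key $s$. Put $f_\varphi=\sum_sf_{\varphi,s}\le1$. Multiplying the transition kernels in time order gives
$$\mathbb P[F=\varphi,\ S=s,\ Y^n\in\mathcal E\mid\Omega=\omega]=W_{x^n}(f_{\varphi,s})\,V_{x^n}(\mathcal E),\qquad x^n=x^n(\omega,\varphi),$$
if Alice's messages in $\varphi$ are consistent with $\omega$. Otherwise the probability is zero. Consequently $Y^n\sim V_{X^n}$ given $(\Omega,F,S)$, and
$$H(F,S|\Omega)=\mathbb E\ln\frac1{W_{X^n}(f_{F,S})},\qquad H(F|\Omega)=\mathbb E\ln\frac1{W_{X^n}(f_F)}\le nr .$$
The last inequality holds because $\Omega$ and Bob's messages determine $F$.

Let $N=\lfloor-\ln W_{X^n}(f_F)\rfloor$. This is a nonnegative integer determined by $(\Omega,F)$, and $H(F|\Omega)-1\le\mathbb EN\le nr$. Hence $H(N)\le1+\ln(1+nr)$.

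Apply Lemma 10 conditionally on $(F,N)=(\varphi,j)$, with $I=S$ and the functions $f_{\varphi,s}$. By the definition of $N$, the last term of (8) is at most $-j$. Averaging gives
$$H(S|Y^n,F,N)\le K\,H(F,S|\Omega)-H(F|\Omega)+1 .$$
Removing $N$ from the conditioning costs at most $H(N)$, so
$$H(S|Y^n,F)\le(K-1)\,nr+K\,H(S|\Omega,F)+2+\ln(1+nr).$$
Fano's inequality gives $H(S|\Omega,F)=o(n)$, and therefore $C_{\rm key}(r)\le(K-1)r$. Hiding Bob's messages increases Eve's conditional entropy by at most $nr$, which gives the bound $Kr$ in that case.

*Achievability.* If $K^*=1$, the public case is trivial, and in the hidden case Bob sends random bits. Otherwise fix $1\le K<K^*$ and an example of block length $n_0$ that violates (2). Write $H_1=H(I|X^{n_0})$ and $H_2=H(I|Y^{n_0})>KH_1$.

Repeat the example independently $m$ times. Bob assigns to $I^m$ two independent random bin indices: $F$, of rate $H_1+\epsilon$ per block, and $S$, of rate $H_2-H_1$. He sends $F$. By the Slepian–Wolf theorem [22], with finely quantized side information, there is a binning for which $I^m$ can be recovered both from $(F,X^{mn_0})$ and from $(F,S,Y^{mn_0})$. The first property lets Alice compute $S$. The second, with Fano's inequality, gives
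$$H(S|Y^{mn_0},F)\ge mH_2-H(F)-o(m)\ge m(H_2-H_1-\epsilon)-o(m).$$

Let $\epsilon\to0$ slowly. For small $r$, run this scheme on a fraction $rKn_0/H_2$ of the channel uses. Bob's rate is then below $r$, and the key rate exceeds $(K-1)r$. If $F$ is hidden, the pair $(F,S)$ is a key of rate $Kr$ by the same argument. Let $K\uparrow K^*$. ∎

## VI. Discussion

An exact answer is possible because (2) is homogeneous. Both entropies in (9) carry the factor $q$, so an exponentially rare event can determine their ratio. Independent repetitions, padded with constant inputs, have the same ratio at all sufficiently small positive entropy rates.

Three questions remain open here. First, the pulse input does not achieve the capacity of the scalar power-constrained Gaussian channel, so Corollary 6 does not determine the slope of $C(C_0)$ for that channel. Second, Theorem 7 concerns bounds of the form (6). It leaves room for semigroup arguments of other kinds, including the semigroup rearrangement inequalities suggested in [6]. Third, we proved the necessity of condition (c) only for finite alphabets, although Lemma 2 and Theorem 5 show that it is also necessary for Gaussian channels.

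## References

[1] T. M. Cover, "The capacity of the relay channel," in *Open Problems in Communication and Computation*, Springer, 1987.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] Z. Zhang, "Partial converse for a relay channel," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[4] X. Wu, A. Ozgur and L.-L. Xie, "Improving on the cut-set bound via geometric analysis of typical sets," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[5] X. Wu and A. Ozgur, "Cut-set bound is loose for Gaussian relay networks," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[6] J. Liu and A. Ozgur, "Capacity upper bounds for the relay channel via reverse hypercontractivity," arXiv:1811.11303. Numbering follows the arXiv version.

[7] J. Liu, R. van Handel and S. Verdú, "Beyond the blowing-up lemma: Sharp converses via reverse hypercontractivity," *Proc. IEEE ISIT*, 2017.

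[8] X. Wu, L. P. Barnes and A. Ozgur, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[9] A. El Gamal, A. Gohari and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139.

[10] J. Liu, "Minoration via mixed volumes and Cover's problem for general channels," arXiv:2012.14521.

[11] J. Liu, P. Cuff and S. Verdú, "Key capacity for product sources with application to stationary Gaussian processes," arXiv:1409.5844.

[12] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[13] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[14] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

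[15] C. Nair, "Equivalent formulations of hypercontractivity using information measures," *Proc. Int. Zurich Seminar*, 2014.

[16] J. Liu, T. A. Courtade, P. Cuff and S. Verdú, "Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse," arXiv:1702.06260.

[17] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[18] P. Diaconis and L. Saloff-Coste, "Logarithmic Sobolev inequalities for finite Markov chains," *Ann. Appl. Probab.*, vol. 6, 1996.

[19] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[20] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier*, vol. 20, 1970.

[21] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[22] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
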